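\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Halg}{\mathcal{H}}
\newcommand{\Galg}{\mathcal{G}}
\newcommand{\Mod}{\mathfrak{M}}
\newcommand{\bfrak}{\mathfrak{b}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Discontinuity designs for survival data:\\ which treatment rules identify the hazard ratio?}
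\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\small We determine which rules for assigning a time-dependent treatment identify the parameter of a Cox model under unmeasured confounding. The confounders may change over time, react to past treatment, and drive both treatment and censoring. The untreated hazard need only be bounded above and below and have an absolutely continuous drift. If the switching of treatment has an intensity, then every value of the hazard ratio is compatible with the data. If it has none, the hazard ratio is identified. When the drift is bounded we find the minimax risk of every design, up to constants that do not depend on the design, and show that a ratio of two weighted counts of deaths attains it. For a treatment that is never withdrawn, this risk is given by an optimal stopping problem. As an application, the regression discontinuity design is extended to a forcing variable that moves as a diffusion. The optimal rate is $n^{-1/3}$ if treatment starts at the first passage of the cut-off, and $n^{-2/5}$ if it is given whenever the cut-off is exceeded.}
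\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Case-crossover design; confounding; counting processes; Cox model; identification; martingales; minimax risk; optimal stopping; predictable times; regression discontinuity.}

\section{Introduction}\label{sec:intro}
Many treatments are given according to whether a measurement exceeds a threshold. The regression discontinuity design uses such rules to draw causal conclusions without observing the confounders (see \citet{hahn2001} and \citet{imbens2008}). For censored lifetimes, \citet{cho2019} and \citet{schuessler2026} treat estimands that are linear in the lifetime distribution, and \citet{stoltenberg2022} treats hazard rates. The last of these papers estimates a difference of cumulative hazards. It ends by asking whether the design can identify the parameter of a proportional hazards model under confounding. The obstacle is a familiar one: two groups that are comparable at time zero cease to be so once treatment has changed who survives \citep{hernan2010}.

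We answer that question, and also the wider question behind it. Among all ways of assigning a binary treatment over time, which ones identify the hazard ratio under unmeasured confounding, and how accurately can it then be estimated?

Let $X(t)\in\{0,1\}$ indicate treatment at time $t$. Given the whole past, observed and unobserved, a subject has hazard $\alpha_0(t)$ if untreated at $t$ and $\alpha_1(t)$ if treated. The parameter of interest is the $\beta$ in
\begin{equation}
\alpha_1(t)=e^{\beta}\alpha_0(t).
\label{eq:cox}
\end{equation}
The process $\alpha_0$ is specific to the subject and is never seen. We ask that it have a drift, as any smooth function of time and of a jump diffusion does, but we do not model its dependence on the confounders.

There are three main results. Theorem~\ref{thm:ident} says that $\beta$ is identified if and only if the switching of treatment has \emph{no} intensity with respect to the observed history. Theorem~\ref{thm:minimax} gives the minimax risk for every design and every sample size, along with an estimator that attains it, and Theorem~\ref{thm:stopping} evaluates this risk for treatments that are never withdrawn. Theorem~\ref{thm:threshold} gives optimal rates and confidence intervals when treatment is triggered by a moving forcing variable.

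Earlier work identifies a confounded hazard ratio by restricting the form of the confounding, as in the mixed proportional hazards models of \citet{elbers1982} and \citet{abbring2003}, or with the help of an instrument \citep{wang2023}. Comparisons just before and after a known date are studied by \citet{hausman2018}, and for durations by \citet{vandenberg2020}. \citet{ghosh2025} treat a moving forcing variable in discrete time. Their target is a marginal policy effect, and their argument rests on a conditional density of the forcing variable that is continuous at the cut-off. Our estimators descend from the case-crossover design of \citet{maclure1991}, whose causal assumptions are examined by \citet{shahn2023}. In its classical form that design fails for exposures that are monotone in time \citep{allison2006}, and the correction of \citet{farrington2009} for exposures curtailed by the event is aimed at transient exposures and rare events. The duality between optimal weights and hardest alternatives is due to \citet{donoho1994}, and was brought to regression discontinuity by \citet{armstrong2018} and \citet{imbens2019}. We know of no earlier necessary and sufficient condition on the treatment process for identification, and of no earlier minimax theory covering all such processes.

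The rest of this section sets up the model and proves the identification theorem. Section~\ref{sec:data} describes the sample and presents the estimator for threshold designs. The general theory is in Section~\ref{sec:general}, and the more technical proofs are in the appendices.

\subsection{Potential hazards and time-dependent treatments}\label{sec:model}
Subjects are followed on a finite interval $[0,\tau]$, and all filtrations satisfy the usual conditions. We say that a process $\phi$ on $[0,\tau)$ \emph{has drift} $a$ if $\phi$ is bounded, adapted and c\`adl\`ag, $a$ is progressive with $\E\int_0^\tau\abs{a(s)}\,\dd s<\infty$, and $\phi(t)-\int_0^t a(s)\,\dd s$ is a martingale. We then write $\phi(\tau)$ for the left limit at $\tau$.

The \emph{record} $W$ of a subject is everything that would be written down if the subject stayed alive: baseline covariates, biomarker paths, treatment, and the time of censoring. A \emph{design} is a law $Q$ for $W$, together with the filtration $\Halg_t$ of what has been recorded by time $t$. The treatment $X$ is $\Halg_t$-progressive. The censoring time $C\in(0,\tau]$ is a stopping time at which the record ends, so $\Halg_t=\Halg_{t\wedge C}$.

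\begin{assumption}\label{ass:cens}
Under $Q$, the process $I\{C\le t\}$, $t<\tau$, has a drift bounded by a constant $\nu$.
\end{assumption}

A \emph{model} for the design is a probability space with measure $\pr$, carrying the record and a filtration $\Galg_t\supset\Halg_t$ that also contains the confounders. The potential hazards $\alpha_0$ and $\alpha_1$ are bounded, positive and $\Galg_t$-progressive, and the lifetime $\widetilde T$ satisfies
\[
\pr(\widetilde T>t\mid\Galg_\tau)=S(t)=\exp\Big\{-\int_0^t\lambda(s)\,\dd s\Big\},\qquad \lambda=X\alpha_1+(1-X)\alpha_0 .
\]
We observe $T=\min(\widetilde T,C)$, the indicator $\delta=I\{\widetilde T<C\}$, and the record up to time $T$. The at-risk process is $Y(t)=I\{T\ge t\}$. The law of $W$ under $\pr$ need not equal $Q$. We only require that it have a density $D$ with respect to $Q$ that is bounded and bounded away from zero.\footnote{For identification this loses nothing. The records of those who reach $C$ alive are seen in full, and $S(C)$ is bounded below. So if two models give the same data, the ratio of their record laws is bounded above and below.} Unless we say otherwise, a model satisfies the following two assumptions.

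\begin{assumption}\label{ass:drift}
The process $\alpha_0$ is bounded away from zero and has a drift with respect to $\Galg_t$.
\end{assumption}

\begin{assumption}\label{ass:cox}
The relation \eqref{eq:cox} holds for some real $\beta$.
\end{assumption}

By It\^o's formula, Assumption~\ref{ass:drift} holds if $\alpha_0(t)=A(t,Z(t),U(t))$, where $A$ is bounded above and below with two bounded continuous derivatives, and the biomarker $Z$ and the confounder $U$ form a jump diffusion with bounded characteristics. These characteristics may depend on the entire past, treatment included. A sudden change in $U$ may trigger treatment or censoring. What the assumption excludes is a systematic jump in the untreated hazard at a time that can be foreseen, as would be caused by a second intervention at the cut-off.

We say that a model has a \emph{fixed confounder} if $\Galg_t=\Galg_0$ for all $t$. Martingales are then constant, so $\alpha_0(t)=\alpha_0(t,U)$ is an absolutely continuous function of time, determined by a variable $U$ that is realised at time zero. This is the kind of confounding considered by \citet{stoltenberg2022}. All our negative results hold already for such models.

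\subsection{Regression discontinuity with a moving forcing variable}\label{sec:designs}
In the classical regression discontinuity design, a forcing variable $Z$ is measured at time zero and treatment is settled once and for all. We treat that design in Corollary~\ref{cor:fixed}. The following three designs let the decision be taken during follow-up.
\begin{itemize}
\item[(A)] \emph{A booked visit.} Here $X(t)=X^*I\{t\ge\zeta_0\}$. The visit time $\zeta_0\in[\ell_0,\tau-\ell_0]$ is known $\ell_0>0$ time units ahead, meaning that $\zeta_0-\ell_0$ is a stopping time. The decision $X^*$ is any $\Halg_{\zeta_0}$-measurable indicator with $Q(X^*=1,C>\zeta_0)>0$. Sharp and fuzzy threshold rules are special cases.
\item[(B)] \emph{First passage.} Here $X(t)=I\{\max_{s\le t}Z(s)\ge z_0\}$ for a known cut-off $z_0$.
\item[(C)] \emph{On and off.} Here $X(t)=I\{Z(t)\ge z_0\}$.
\end{itemize}
In (B) and (C) we assume that the forcing variable is an It\^o process.

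\begin{assumption}\label{ass:ito}
The record contains $Z$ up to time $C$. On an extension of the probability space of $Q$, and in some filtration containing $\Halg_t$, we have $\dd Z=b_Z\,\dd t+\sigma_Z\,\dd B$ on $[0,\tau]$. Here $B$ is a Brownian motion, and $b_Z,\sigma_Z$ are progressive with $\abs{b_Z}\le\kappa$ and $1/\kappa\le\sigma_Z\le\kappa$ for a constant $\kappa$. With positive probability, $Z$ starts below $z_0$ and reaches $z_0$ before $C$.
\end{assumption}

The coefficients are unknown, may depend on the confounders, and may jump at the cut-off. In particular, we do not assume that the law of the confounders given $Z(t)=z$ is continuous in $z$.

\subsection{Identification}\label{sec:ident}
The law of one observation is described by a progressive process $p$ and an $\Halg_C$-measurable variable $q$, through
\begin{equation}
\E\,\delta\,v(T)=\E_Q\int_0^C v(t)p(t)\,\dd t,\qquad \E\,(1-\delta)\,\xi=\E_Q\,\xi q,
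\label{eq:pq}
\end{equation}
for bounded progressive $v$ and bounded $\Halg_C$-measurable $\xi$. We call $(p,q)$ the \emph{observed law}. Statements made almost everywhere (a.e.) refer to the measure $\dd t\otimes Q$.

\begin{lemma}\label{lem:laws}
Let $\E_Q(q+\int_0^Cp\,\dd t)=1$. Then $(p,q)$ is the observed law of a model with parameter $\beta$ if and only if
\begin{itemize}\itemsep0em
\item[{\rm(a)}] $q$ is bounded and bounded away from zero, and
\item[{\rm(b)}] $p=e^{\beta X}\pi$ a.e.\ on $[0,C)$, where $\pi$ is bounded away from zero and has a drift with respect to $Q$ and $\Halg_t$.
\end{itemize}
The model can then be taken to have a fixed confounder.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:laws}.
\end{proof}

Necessity is a form of the innovation theorem \citep{aalen1978}. Sufficiency is an absolutely continuous counterpart of the theorem of \citet{bismut1978} that regular processes are projections of continuous ones.

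We say that \emph{treatment has an intensity} if $X$ agrees a.e.\ on $[0,C)$ with an adapted c\`adl\`ag $\{0,1\}$-valued process $\widetilde X$ on $[0,\tau)$ whose number of jumps $J(t)$ has a compensator of the form $\int_0^t\mu(s)\,\dd s$, with $\E_Q\int_0^\tau\mu\,\dd s<\infty$. The compensator is taken with respect to $Q$ and $\Halg_t$. Note that the definition includes a finite expected number of switches.

\begin{theorem}\label{thm:ident}{\sc (Identification)}
Let the design satisfy Assumption~\ref{ass:cens}.
\begin{itemize}\itemsep0em
\item[{\rm(i)}] If treatment has no intensity, then two models with the same observed law have the same $\beta$.
\item[{\rm(ii)}] If treatment has an intensity, then for every model and every real $\beta'$ there is a model with parameter $\beta'$, a fixed confounder, and the same observed law.
\end{itemize}
\end{theorem}
\begin{proof}
Take a model with parameter $\beta$, and let $\pi$ be as in Lemma~\ref{lem:laws}. By that lemma, $\beta'$ is compatible with the observed law if and only if
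\begin{equation}
\pi e^{(\beta-\beta')X}=\pi+(e^{\beta-\beta'}-1)\pi X
\label{eq:compatible}
\end{equation}
agrees a.e.\ on $[0,C)$ with a process that has a drift and is bounded away from zero. For any adapted c\`adl\`ag $\{0,1\}$-valued $\widetilde X$ with jump count $J$, the product rule reads
\begin{equation}
\dd(\pi\widetilde X)=\widetilde X_-\,\dd\pi+(1-2\widetilde X_-)\,\pi\,\dd J .
\label{eq:product}
\end{equation}
Since $\pi$ is bounded above and below, $J$ has an absolutely continuous and integrable compensator if and only if $\int\pi\,\dd J$ has one (Lemma~\ref{lem:facts}(i)).

Suppose that treatment has an intensity. By \eqref{eq:product}, $\pi\widetilde X$ is a local martingale plus an absolutely continuous process of integrable variation. As $\pi\widetilde X$ is bounded, the local martingale is a martingale, so $\pi\widetilde X$ has a drift. Then $\pi e^{(\beta-\beta')\widetilde X}$ has a drift and is bounded away from zero, for every $\beta'$. This proves (ii).

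Conversely, suppose that some $\beta'\neq\beta$ is compatible. By \eqref{eq:compatible}, $\pi X$ agrees a.e.\ on $[0,C)$ with a process $\phi$ that has a drift. Put $\widetilde X=\phi I_{[0,C)}/\pi$. This process is c\`adl\`ag and equals $0$ or $1$ a.e., so almost every path takes only these two values. By Lemma~\ref{lem:facts}(ii), $\pi\widetilde X=\phi I_{[0,C)}$ has a drift. Multiplying \eqref{eq:product} by the predictable sign $1-2\widetilde X_-$ gives
\[
\pi\,\dd J=(1-2\widetilde X_-)\{\dd(\pi\widetilde X)-\widetilde X_-\,\dd\pi\}.
\]
Hence $\int\pi\,\dd J$ has an absolutely continuous and integrable compensator, and so has $J$. Treatment therefore has an intensity, which proves (i).
\end{proof}

A counting process with an intensity does not jump at predictable times. In designs (A) and (B) treatment starts at a predictable time, and in design (C) it switches infinitely often. All three therefore identify $\beta$. Part (ii) covers the usual setting of causal inference in continuous time \citep{lok2008,roysland2011}, where an intensity for treatment is postulated. There, some further restriction on the confounding is unavoidable.

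A treatment that is settled at time zero has intensity zero, so the classical design also needs a further restriction. The natural one is continuity at the cut-off.

\begin{corollary}\label{cor:fixed}{\sc (Fixed forcing variable)}
Let Assumption~\ref{ass:cens} hold, let $X$ be constant in time, and let $Z$ be a baseline covariate with a positive density near $z_0$. Admit only models in which $\E\{\alpha_0(0)\mid Z=z\}$ is continuous at $z_0$. Put
\[
k_g(z)=\lim_{j\to\infty}j\,\pr(T\le 1/j,\ \delta=1,\ X=g\mid Z=z),\qquad g=0,1,
\]
and suppose that $k_1$ has one-sided limits at $z_0$. If they differ, as they always do in a sharp design, then
\[
e^{\beta}=-\frac{k_1(z_0+)-k_1(z_0-)}{k_0(z_0+)-k_0(z_0-)} .
\]
If they are equal, every value of $\beta$ is compatible with the observed law.
\end{corollary}
\begin{proof}
By bounded convergence, $k_g(z)=\E[I\{X=g\}\alpha_g(0)\mid Z=z]$. So in every model $\E\{\alpha_0(0)\mid Z=z\}=k_0(z)+e^{-\beta}k_1(z)$. If $k_1$ jumps, continuity of this sum gives the formula. If it does not, then neither does $k_0$, and all the models of Theorem~\ref{thm:ident}(ii) are admitted.
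\end{proof}

This answers the question of \citet{stoltenberg2022}, for fuzzy as well as sharp designs. The formula is the classical time-zero argument of \citet{elbers1982}, and it uses only the very first deaths. When the forcing variable moves, deaths throughout follow-up become informative.

\section{The sample, the model class, and a counting estimator}\label{sec:data}
We now fix the class of models over which risks are computed, and present the estimator in the form it takes for designs (A)--(C).

\subsection{Sample and model class}\label{sec:class}
The data are $n$ independent observations of the kind described in Section~\ref{sec:model}. Fix $\Lambda>1$. Let $\Mod(Q)$ be the class of models for the design in which
\begin{equation}
\Lambda^{-1}\le\alpha_0,\ \alpha_1/\alpha_0,\ D\le\Lambda,\qquad\text{and the drift $a$ of $\alpha_0$ satisfies $\abs{a}\le\Lambda$}.
\label{eq:class}
\end{equation}
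This includes hazards that are Lipschitz in time with constant $\Lambda$. Let $\Mod^+(Q)$ be the larger class in which \eqref{eq:class} holds but Assumption~\ref{ass:cox} is dropped. In $\Mod^+(Q)$ the effect of treatment may depend on time and on the confounders in any way.

\subsection{An estimator based on three counts}\label{sec:counts}
Choose a small lag $\ell>0$, and let $\psi(t)$ indicate that the subject is untreated but close to being treated:
\begin{equation}
\psi(t)=\begin{cases} I\{\zeta_0-\ell\le t<\zeta_0\}&\text{in design (A)},\\
I\{X(t)=0,\ Z(t)>z_0-\ell^{1/2}\}&\text{in designs (B) and (C)}.\end{cases}
\label{eq:psi}
\end{equation}
This applies for $0\le t<\min(C,\tau-\ell)$, and $\psi(t)=0$ otherwise. Among the observed deaths, let
\begin{itemize}\itemsep0em
\item $d_*$ be the number with $\psi(T)=1$;
\item $d_g$ be the number with $\psi(T-\ell)=1$ and $X(T)=g$, for $g=0,1$.
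\end{itemize}
The estimator is
\begin{equation}
\widetilde\beta=\log\frac{d_1}{d_*-d_0}.
\label{eq:counts}
\end{equation}
The idea is to follow the subjects with $\psi(t)=1$ for $\ell$ time units. Whatever their confounders, their total untreated hazard changes in expectation by a relative amount $O(\ell)$. So $d_*$ estimates the number of deaths they would suffer at $t+\ell$ if treatment were withheld at that instant. Subtracting the deaths $d_0$ of those who are in fact untreated leaves the corresponding number for those who are treated. The observed number for the same subjects is $d_1$.

Only the deaths are needed, and nothing about the law of $Z$ has to be estimated. Theorem~\ref{thm:threshold} shows that \eqref{eq:counts} is rate optimal, and that its variance can be estimated by
\begin{equation}
\widehat s^{\,2}=\frac1{d_1}+\frac{d_2}{(d_*-d_0)^2},
\label{eq:se}
\end{equation}
where $d_2$ is the number of deaths with $X(T)=0$ and $\psi(T)\neq\psi(T-\ell)$.

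\section{General theory}\label{sec:general}
In Sections~\ref{sec:bias} and \ref{sec:minimax} the design is arbitrary, and Assumption~\ref{ass:cens} is not needed. In those two sections the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Lambda$ and $\tau$.

\subsection{Weighted counts and their bias}\label{sec:bias}
Write $\ip{v}{w}=\E_Q\int_0^Cvw\,\dd t$ and $\norm{w}^2=\ip{w}{w}$. A \emph{weight} is an $\Halg_t$-progressive process $w$ that vanishes from time $C$ on and has $\norm{w}<\infty$. Put
\[
\Psi_w(t)=\int_0^tw\,\dd s,\qquad \bfrak(w)=\E_Q\Big\{\abs{\Psi_w(C)}+\int_0^C\abs{\Psi_w}\,\dd t\Big\},\qquad e_n(w)=\bfrak(w)+\frac{\norm{w}}{n^{1/2}} .
\]
The two weighted counts of deaths are
\[
\widehat N_g=\frac1n\sum_{i=1}^n\delta_i\,w_i(T_i)\,I\{X_i(T_i)=g\},\qquad g=0,1,
\]
and we write $n_g=\E\,\widehat N_g$. If $\widehat N_0\widehat N_1<0$, let $\widehat\beta_w$ be $\log(-\widehat N_1/\widehat N_0)$ truncated to $[-\log\Lambda,\log\Lambda]$. Otherwise let $\widehat\beta_w=0$. Apart from the truncation, \eqref{eq:counts} is the case $w(t)=\psi(t)-\psi(t-\ell)$ for $t<C$.

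If $wX\le0$ and $\ip{w}{X}\neq0$, define
\begin{equation}
\beta_w=\log\frac{\E\int_0^\tau\abs{w}XY\alpha_1\,\dd t}{\E\int_0^\tau\abs{w}XY\alpha_0\,\dd t}.
\label{eq:betaw}
\end{equation}
This equals $\beta$ under Assumption~\ref{ass:cox}. Without that assumption it is still a causal contrast, since the two potential hazards are averaged over the same subjects at the same times with the same nonnegative weights. It is a ratio version of the effect among those at risk in \citet[Section~1.3]{stoltenberg2022}.

\begin{lemma}\label{lem:bias}{\sc (Bias and risk)}
Let $w$ be a weight with $wX\le0$ and $\ip{w}{X}\ne0$. For every model in $\Mod^+(Q)$,
\begin{equation}
\abs{n_0+e^{-\beta_w}n_1}\lesssim\bfrak(w),\qquad\abs{n_1}\asymp\abs{\ip{w}{X}},\qquad{\rm Var}\,\widehat N_g\lesssim\norm{w}^2/n,
\label{eq:three}
\end{equation}
and $\{\E(\widehat\beta_w-\beta_w)^2\}^{1/2}\lesssim e_n(w)/\abs{\ip{w}{X}}$.
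\end{lemma}
\begin{proof}
We have $n_g=\E\int_0^CwI\{X=g\}\alpha_gS\,\dd t$. The last two claims in \eqref{eq:three} hold because $\alpha_g$, $S$ and $D$ are bounded above and below and $wX$ has one sign. By \eqref{eq:betaw}, $e^{-\beta_w}n_1=\E\int_0^CwX\alpha_0S\,\dd t$. The process $\alpha_0S$ has drift $(a-\lambda\alpha_0)S$ with respect to $\Galg_t$. So Lemma~\ref{lem:facts}(iii) gives
\[
n_0+e^{-\beta_w}n_1=\E\int_0^Cw\alpha_0S\,\dd t=\E\Big\{(\Psi_w\alpha_0S)(C)-\int_0^C\Psi_w(a-\lambda\alpha_0)S\,\dd t\Big\},
\]
which is at most $2\Lambda^4\bfrak(w)$ in absolute value.

Next, $\abs{\beta_w}\le\log\Lambda$, and we claim that
\[
\abs{e^{-\widehat\beta_w}-e^{-\beta_w}}\,\abs{\widehat N_1}\le\Lambda^2\abs{\widehat N_0+e^{-\beta_w}\widehat N_1}.
\]
If $\widehat N_0\widehat N_1<0$, this holds because truncation cannot increase the error. Otherwise the left side is at most $\Lambda\abs{\widehat N_1}$ and the right side is at least that. Consequently
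\[
\abs{\widehat\beta_w-\beta_w}\,\abs{n_1}\lesssim\abs{\widehat N_0+e^{-\beta_w}\widehat N_1}+\abs{\widehat N_1-n_1},
\]
and the risk bound follows from \eqref{eq:three}.
\end{proof}

The sign condition costs only a constant factor, provided we may exchange the labels of the two treatments. To see why, think of $\Psi_w$ as a holding in an asset with price $X$. A trader gains nothing by buying when the price is at its maximum, so such purchases can be cancelled.

\begin{lemma}\label{lem:sign}
For every weight $w$ there are $X'\in\{X,1-X\}$ and a weight $w'$ such that $w'X'\le0$, $e_n(w')\le e_n(w)$, and $\abs{\ip{w'}{X'}}\ge\frac12\abs{\ip{w}{X}}-\bfrak(w)$.
\end{lemma}
\begin{proof}
An absolutely continuous function has derivative zero a.e.\ on its zero set. So $w$ is the difference of the weights $wI\{\Psi_w>0\}$ and $-wI\{\Psi_w<0\}$, whose primitives are the positive and negative parts of $\Psi_w$. One of them, say $v$, has $\abs{\ip{v}{X}}\ge\frac12\abs{\ip{w}{X}}$. Since $\ip{v}{X}+\ip{v}{1-X}=\E_Q\Psi_v(C)$ lies in $[0,\bfrak(w)]$, we can choose $X'$ so that
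\[
-\ip{v}{X'}\ge\tfrac12\abs{\ip{w}{X}}-\bfrak(w).
\]
Define the adapted and absolutely continuous processes
\[
A(t)=\int_0^tX'v^+\,\dd s,\qquad A^*(t)=\max_{s\le t}\{A(s)-\Psi_v(s)\},\qquad\Psi'=\Psi_v-A+A^* .
\]
Because $\Psi_v\ge0$ we have $0\le A^*\le A$, and hence $0\le\Psi'\le\Psi_v$. The process $A^*$ is locally constant where $\Psi'>0$. So $\Psi'$ is the primitive of $w'=(v-X'v^+)I\{\Psi'>0\}$. This weight has $w'X'\le0$ and $\abs{w'}\le\abs{w}$, and so $e_n(w')\le e_n(w)$. Finally,
\[
-\int_0^CX'w'\,\dd t=-\int_0^CX'v\,\dd t+A(C)-\int_0^CX'\,\dd A^*\ge-\int_0^CX'v\,\dd t .\qedhere
\]
\end{proof}

\subsection{The minimax risk of a design}\label{sec:minimax}
Define
\begin{equation}
r_n=r_n(Q)=\min\Big\{1,\ \inf_w\frac{e_n(w)}{\abs{\ip{w}{X}}}\Big\},
\label{eq:rn}
\end{equation}
where the infimum is over all weights with $\ip{w}{X}\neq0$. This number involves neither lifetimes nor confounders. It is positive, since $\abs{\ip{w}{X}}\le\tau^{1/2}\norm{w}$.

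\begin{lemma}\label{lem:dual}{\sc (Duality)}
There are an $\Halg_C$-measurable $\xi$ and progressive processes $u$ and $\rho$, with $\abs{\xi}\le1$, $\abs{u}\le1$ and $\norm{\rho}\le n^{-1/2}$, such that
\[
r_nX=\phi+\rho\quad\text{a.e.\ on $[0,C)$},
\]
where $\phi(t)=\E_Q\{\Phi(t)\mid\Halg_t\}$ and $\Phi(t)=\xi+\int_{t\wedge C}^Cu\,\dd s$. In particular, $\abs{\phi}\le1+\tau$ and $\phi$ has a drift bounded by $1$.
\end{lemma}
\begin{proof}
The map $w\mapsto(\Psi_w(C),\Psi_w,n^{-1/2}w)$ embeds the weights in $L^1\oplus L^1\oplus L^2$. Here the first space consists of $\Halg_C$-measurable variables and the other two of progressive processes on $[0,C)$. The sum of the three norms is $e_n(w)$, so by \eqref{eq:rn} the functional $w\mapsto r_n\ip{w}{X}$ has norm at most one. The Hahn--Banach theorem gives $\xi$, $u$ and $\rho$ with the stated bounds such that
\[
r_n\ip{w}{X}=\E_Q\Big\{\xi\Psi_w(C)+\int_0^Cu\Psi_w\,\dd t\Big\}+\ip{w}{\rho}=\E_Q\int_0^Cw\Phi\,\dd t+\ip{w}{\rho}
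\]
for every weight $w$. The right side is $\ip{w}{\phi+\rho}$, which proves the decomposition. The process $\phi(t)+\int_0^{t\wedge C}u\,\dd s=\E_Q\{\Phi(0)\mid\Halg_t\}$ is a martingale, which gives the drift.
\end{proof}

\begin{theorem}\label{thm:minimax}{\sc (Minimax risk)}
For every design and every $n\ge1$,
\[
\inf_{\widehat\beta}\ \sup_{\Mod(Q)}\ \{\E(\widehat\beta-\beta)^2\}^{1/2}\asymp r_n(Q),
\]
with constants that depend only on $\Lambda$ and $\tau$. The infimum is over all estimators. The upper bound is attained by $\widehat\beta_w$ for some weight $w$, and the lower bound holds already over the models with a fixed confounder.
\end{theorem}
\begin{proof}
\emph{Upper bound.} If $r_n\ge1/8$, take $w=0$. Otherwise choose $w$ with $\ip{w}{X}\ne0$ and $e_n(w)\le2r_n\abs{\ip{w}{X}}$. Then $\bfrak(w)\le\frac14\abs{\ip{w}{X}}$, and Lemma~\ref{lem:sign} gives $w'$ and $X'$ with $w'X'\le0$ and $e_n(w')/\abs{\ip{w'}{X'}}\le8r_n$. If $X'=X$, apply Lemma~\ref{lem:bias}. If $X'=1-X$, exchange the treatment labels first. This changes the signs of both $\beta$ and $\widehat\beta_{w'}$. It also replaces $\alpha_0$ by $e^\beta\alpha_0$, which affects only the constants in the proof of Lemma~\ref{lem:bias}.

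\emph{Lower bound.} We compare two models with a fixed confounder. The first has $\beta=0$, $\alpha_0=1$ and $D=1$, so its observed law is $p(t)=e^{-t}$ and $q=e^{-C}$.

For the second, take $\Phi$, $\phi$ and $\rho$ from Lemma~\ref{lem:dual}, and let $\eta>0$ be a small constant. Define $\beta'$ by $e^{-\beta'}=1-\eta r_n$, so that $e^{-\beta'X}=1-\eta r_nX$. Put $G(t)=e^{-t}\{1-\eta\Phi(t)\}$. Then, a.e.\ on $[0,C)$,
\[
p'(t):=e^{\beta'X}\,\E_Q\{G(t)\mid\Halg_t\}=e^{\beta'X-t}(1-\eta r_nX+\eta\rho)=e^{-t}(1+\eta e^{\beta'X}\rho).
\]
Let $q'=\theta e^{-C}$, where the constant $\theta$ gives $(p',q')$ total mass one. By the Cauchy--Schwarz inequality, $\abs{\theta-1}\lesssim\eta n^{-1/2}$. Lemma~\ref{lem:build} now produces a model with parameter $\beta'$ and observed law $(p',q')$. In that model $R(t)=e^{-t}\{1+O(\eta)\}$ for $t\le C$. Hence $D$ and $\alpha_0$ are $1+O(\eta)$, and for $t<C$
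\[
\frac{\dd}{\dd t}\log\alpha_0=-1+\frac{\eta u}{1-\eta\Phi}+e^{\beta'X}\alpha_0=O(\eta).
\]
For $\eta$ small enough the model therefore belongs to $\Mod(Q)$.

The $\chi^2$-divergence of $(p',q')$ from $(p,q)$ is
\[
\eta^2\,\E_Q\int_0^Ce^{2\beta'X-t}\rho^2\,\dd t+(\theta-1)^2\,\E_Qe^{-C}\lesssim\eta^2/n .
\]
For $\eta$ small enough, the Kullback--Leibler divergence between the laws of the two samples is thus at most one. Every test between them then has an error probability of at least $1/(4e)$ \citep[Theorem~2.2]{tsybakov2009}. So under one of the two models, any estimator errs by at least $\beta'/2\ge\eta r_n/2$ with at least this probability.
\end{proof}

Since $D$ is left free in $\Mod(Q)$, the optimal weight requires the design to be known only up to a bounded density ratio. The theorem also shows that, once the weight is chosen, the records of the survivors can improve the risk by no more than a constant factor. The next lemma is a convenient way to bound $r_n$ from below.

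\begin{lemma}\label{lem:smooth}
Extend $X$ beyond $C$ as any measurable $\{0,1\}$-valued process, and put $\Delta(\eps)=\sup_{0\le s\le\eps}\E_Q\int_0^\tau\abs{X(t+s)-X(t)}\,\dd t$. If $\eps\le1$ and $n\eps^2\Delta(\eps)\le1$, then $r_n\ge\eps$.
\end{lemma}
\begin{proof}
The process $\bar X(t)=\eps^{-1}\int_t^{t+\eps}X\,\dd s$ has values in $[0,1]$ and Lipschitz constant $1/\eps$. Pathwise integration by parts gives $\abs{\ip{w}{\bar X}}\le\bfrak(w)/\eps$. Also $\norm{X-\bar X}^2\le\Delta(\eps)$. Thus $\eps\abs{\ip{w}{X}}\le e_n(w)$ for every weight.
\end{proof}

Translation is continuous in $L^1$, so $\Delta(\eps)\to0$ as $\eps\to0$. It follows that $n^{1/2}r_n\to\infty$. No fixed design gives the parametric rate.

\subsection{Treatments that are never withdrawn}\label{sec:stopping}
Let $X(t)=I\{\zeta\le t\}$, where the stopping time $\zeta$ is either infinite or smaller than $\min(C,\tau_0)$, for a constant $\tau_0<\tau$. Imagine an observer of the record who wins one unit on seeing treatment start, pays $1/\eps$ per unit of time for watching, and may quit at will. The value of this game at time $t$ is
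\[
v_\eps(t)=\operatorname*{ess\,sup}_{\sigma}\ \E_Q\Big\{X(\sigma)-X(t)-\frac{\sigma-t}{\eps}\ \Big|\ \Halg_t\Big\},
\]
where $\sigma$ ranges over stopping times in $[t,\tau]$. It measures how well the start of treatment can be forecast on the time scale $\eps$, and it is nondecreasing in $\eps$.

\begin{theorem}\label{thm:stopping}{\sc (Risk and forecasting)}
Let Assumption~\ref{ass:cens} hold, and put
\[
\eps_n=\sup\{\eps\in(0,1]\colon n\eps^2\norm{v_\eps}^2\le1\}.
\]
Then $\eps_n\le r_n\le K\eps_n$, where $K=\max\{14,\ 4+4\nu(2+\tau),\ 2/(\tau-\tau_0)\}$.
\end{theorem}
\begin{proof}
\emph{First inequality.} Let $\eps\le1$ satisfy $n\eps^2\norm{v_\eps}^2\le1$, and put $\varphi=X+v_\eps$, which takes values in $[0,1]$. The process $\varphi(t)-t/\eps$ is the Snell envelope of $X(t)-t/\eps$, and hence a supermartingale \citep[Appendix~I]{dellacherie1982}. On the other hand, $\varphi$ is a submartingale. Indeed, for $s<t$ and $\sigma\ge s$, monotonicity of $X$ gives
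\[
X(\sigma)-(\sigma-s)/\eps\le X(\sigma\vee t)-(\sigma\vee t-t)/\eps .
\]
So $0\le\E_Q\{\varphi(t)-\varphi(s)\mid\Halg_s\}\le(t-s)/\eps$. It follows that $\varphi$ has a c\`adl\`ag version, and by the Doob--Meyer theorem it has a drift with values in $[0,1/\eps]$. Lemma~\ref{lem:facts}(iii) gives $\abs{\ip{w}{\varphi}}\le\bfrak(w)/\eps$. Thus
\[
\eps\abs{\ip{w}{X}}\le\bfrak(w)+\eps\norm{v_\eps}\norm{w}\le e_n(w)
\]
for every weight, and so $r_n\ge\eps$.

\emph{Second inequality.} Put $\eps=r_n/K$, so that $\eps<\tau-\tau_0$. With $\phi$ from Lemma~\ref{lem:dual}, define on $[0,\tau)$
\[
\chi=r_n^{-1}\phi\,I_{[0,C)}+X(C)\,I_{[C,\tau)},\qquad f=\abs{X-\chi}.
\]
Then $\E_Q\int_0^\tau f^2\,\dd t\le1/(nr_n^2)$. By Lemma~\ref{lem:facts}(ii), $\chi$ has a drift bounded by $\{1+\nu(2+\tau)\}/r_n\le1/(4\eps)$.

We have $v_\eps(t)=0$ for $t\ge\tau_0$. Fix $t<\tau_0$. In the definition of $v_\eps(t)$ it suffices to consider $\sigma\le\tau_0$. For such a $\sigma$ put
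\[
P=\E_Q\{X(\sigma)-X(t)\mid\Halg_t\},\qquad\ell=\eps P .
\]
The conditional payoff of $\sigma$ is at most $P$, and it is positive only on the event $\{\E_Q(\sigma-t\mid\Halg_t)<\ell\}$. We work on that event. For $x\in[0,1]$, $\sigma+x\ell$ is a stopping time bounded by $\tau_0+\eps$, and $\E_Q(\sigma+x\ell-t\mid\Halg_t)\le2\ell$. Monotonicity of $X$ and optional stopping for $\chi$ give
\[
P\le\E_Q\{X(\sigma+x\ell)-X(t)\mid\Halg_t\}\le\frac{2\ell}{4\eps}+f(t)+\E_Q\{f(\sigma+x\ell)\mid\Halg_t\}.
\]
The first term on the right is $P/2$. Averaging over $x$ yields
\[
\frac P2\le f(t)+\frac1\ell\,\E_Q\Big(\int_t^{\sigma+\ell}f\,\dd s\ \Big|\ \Halg_t\Big)\le f(t)+2f^*(t),
\]
where $f^*$ is the maximal function of Lemma~\ref{lem:maximal}. Hence $v_\eps(t)\le2f(t)+4f^*(t)$. By that lemma, $\norm{v_\eps}\le(2+4\sqrt8)/(n^{1/2}r_n)$. Since $2+4\sqrt8<14\le K$, we get $n\eps^2\norm{v_\eps}^2\le1$, that is, $\eps\le\eps_n$.
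\end{proof}

\begin{remark}
By the first half of the proof and optional stopping, $\norm{v_\eps}=0$ exactly when treatment has an intensity bounded by $1/\eps$. So as $n\to\infty$ the minimax risk levels off at the order $\min(1,1/\mu_{\max})$. Here $\mu_{\max}$ is the essential supremum of the intensity of $\zeta$, and is infinite if there is none. For example, if a threshold rule is carried out after an unannounced exponential delay with mean $d\le1$, the error that remains is of order $d$. This does not conflict with Theorem~\ref{thm:ident}(ii), where no bound is placed on the drift of $\alpha_0$.
\end{remark}

\begin{remark}
Suppose that $C=\tau$ and that a fraction $\varrho$ of the subjects start treatment at a fixed date $t_0>0$. Let $\eps\le t_0$. If the earlier record says nothing about who they are, then $v_\eps(t)=\{\varrho-(t_0-t)/\eps\}^+$ for $t<t_0$, and $\norm{v_\eps}^2=\eps\varrho^3/3$. The risk for large $n$ is then of order $n^{-1/3}/\varrho$. If they are known from the start, then $\norm{v_\eps}^2=\eps\varrho/3$, and the risk improves to $(n\varrho)^{-1/3}$.
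\end{remark}

\subsection{Rates and limiting normality in threshold designs}\label{sec:threshold}
We return to the designs of Section~\ref{sec:designs}. The constants may now depend on the design.

\begin{theorem}\label{thm:threshold}{\sc (Threshold designs)}
Let Assumption~\ref{ass:cens} hold, and in designs {\rm(B)} and {\rm(C)} also Assumption~\ref{ass:ito}. Put $\gamma=1$ in {\rm(A)} and {\rm(B)}, and $\gamma=1/2$ in {\rm(C)}. Let $w(t)=\psi(t)-\psi(t-\ell)$ for $t<C$, with $\psi$ as in \eqref{eq:psi}.
\begin{itemize}
\item[{\rm(i)}] The minimax risk over $\Mod(Q)$ is of order $n^{-1/(2+\gamma)}$, that is, $n^{-1/3}$ in {\rm(A)} and {\rm(B)} and $n^{-2/5}$ in {\rm(C)}. This order is attained by $\widehat\beta_w$ with $\ell=n^{-1/(2+\gamma)}$. The same estimator estimates $\beta_w$ at the same rate, uniformly over $\Mod^+(Q)$.
\item[{\rm(ii)}] If $n\ell^{\gamma}\to\infty$ and $n\ell^{2+\gamma}\to0$, then along any sequence of models in $\Mod^+(Q)$,
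\[
(\widetilde\beta-\beta_w)/\widehat s\overset{d}\to{\rm N}(0,1),
\]
with $\widetilde\beta$ and $\widehat s$ as in \eqref{eq:counts} and \eqref{eq:se}.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Thus $\widetilde\beta\pm1.96\,\widehat s$ has asymptotic coverage $95$ percent, uniformly over all confounding allowed by \eqref{eq:class}. In design (C) the rate is the $n^{-2/5}$ that \citet{stoltenberg2022} obtains by local linear regression for an additive effect that does not depend on the confounder. Here that rate is reached for a hazard ratio, with confounders that change over time and may modify the effect.

\section{Concluding remarks}
In survival analysis, a discontinuity design can be understood as any design in which treatment switches without an intensity. Such a switch cannot be imitated by a hazard that has a drift, whereas a switch with an intensity always can. For a treatment that is started once, precision is governed by how well the start can be foreseen. The subjects who are about to be treated then serve as controls for those who have just been treated.

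The results have three limitations. First, $\beta$ is the effect of current treatment given the past. Effects that build up slowly through the biomarker or the confounders are part of $\alpha_0$, and we make no claim about them or about counterfactual survival curves. Second, the minimax risk is found up to constants, and we have not studied a data-driven choice of lag. Third, outside designs (A)--(C) the optimal weight depends on $Q$. How much is lost when it must be learned from the records is an open question.

\appendix
\section{Auxiliary results}

\subsection{Processes with a drift}
\begin{lemma}\label{lem:facts}
\begin{itemize}\itemsep0em
\item[{\rm(i)}] Let $A$ and $A'-A$ be adapted, increasing and locally integrable. If the compensator of $A'$ has density $\mu$, then that of $A$ has a density between $0$ and $\mu$.
\item[{\rm(ii)}] Let Assumption~\ref{ass:cens} hold, and work with $Q$ and $\Halg_t$. If $\xi$ is bounded and $\Halg_C$-measurable, then $\xi I\{C\le t\}$ has a drift bounded by $\nu\norm{\xi}_\infty$. If $\phi$ has drift $a$, then $\phi I_{[0,C)}$ has a drift bounded by $\abs{a}+\nu\norm{\phi}_\infty$.
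\item[{\rm(iii)}] Let $w$ be a weight, and let $\phi$ have a bounded drift $a$, either for $Q$ and $\Halg_t$ or for $\pr$ and $\Galg_t$. Then, with the corresponding expectation,
\[
\E\int_0^Cw\phi\,\dd t=\E\Big\{\Psi_w(C)\phi(C)-\int_0^C\Psi_wa\,\dd t\Big\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (i), the compensators of $A$ and $A'-A$ are increasing and add up to that of $A'$. For (ii), apply (i) to the positive and negative parts of $\xi$, and write $\phi(t)I\{t<C\}=\phi(t\wedge C)-\phi(C)I\{C\le t\}$. For (iii), let $M$ be the martingale part of $\phi$, which is bounded. As $\Psi_w$ is continuous and of finite variation, $\dd(\Psi_w\phi)=w\phi\,\dd t+\Psi_wa\,\dd t+\Psi_w\,\dd M$. Both $\sup_t\abs{\Psi_w(t)}$ and $[M]_\tau^{1/2}$ are square integrable, so $\int\Psi_w\,\dd M$ is a martingale.
\end{proof}

\subsection{Building a model with a fixed confounder}
\begin{lemma}\label{lem:build}
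Let $q$ be a variable and $G$ a process, both $\Halg_\tau$-measurable, bounded, and bounded away from zero. Let $G$ have absolutely continuous paths of $Q$-integrable variation. Put
\[
R(t)=q+\int_t^Ce^{\beta X(s)}G(s)\,\dd s,\qquad t\le C,
\]
and suppose that $\E_QR(0)=1$. Then $\Galg_t=\Halg_\tau$, $D=R(0)$ and $\alpha_0(t)=(G/R)(t\wedge C)$ define a model with parameter $\beta$ and a fixed confounder. Its observed law is $(p,q)$ with $p(t)=e^{\beta X(t)}\E_Q\{G(t)\mid\Halg_t\}$.
\end{lemma}
\begin{proof}
The process $R$ is Lipschitz and bounded above and below, so Assumption~\ref{ass:drift} holds. For $t<C$ we have $\lambda=-\dd\log R/\dd t$, and hence $S(t)=R(t)/R(0)$. Thus $D\lambda S=e^{\beta X}G$ and $DS(C)=q$, which gives \eqref{eq:pq}.
\end{proof}

\subsection{A maximal inequality}
The maximal function below is an undiscounted index in the sense of \citet{gittins1979}. The proof adapts the argument of \citet{garsia1965} for the maximal ergodic theorem.

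\begin{lemma}\label{lem:maximal}
Let $f\ge0$ be bounded and progressive, and put
\[
f^*(t)=\operatorname*{ess\,sup}_{\sigma}\frac{\E_Q(\int_t^\sigma f\,\dd s\mid\Halg_t)}{\E_Q(\sigma-t\mid\Halg_t)},
\]
where $\sigma$ ranges over stopping times in $[t,\tau]$ and $0/0=0$. Then
\[
\int_0^\tau\E_Q\,f^*(t)^2\,\dd t\le8\,\E_Q\int_0^\tau f^2\,\dd t .
\]
\end{lemma}
\begin{proof}
Fix $y>0$, and let $V(t)$ be the c\`adl\`ag version of $\operatorname*{ess\,sup}_\sigma\E_Q\{\int_t^\sigma(f-y)\,\dd s\mid\Halg_t\}$. Then $\{f^*(t)>y\}=\{V(t)>0\}$ almost surely. Beyond $\tau$, set $f=0$ and $\Halg_t=\Halg_\tau$. Take a grid $t_j=x+jd$, $j=0,\ldots,m$, with $0\le x<d$ and $t_m\ge\tau$. Define $V_m=0$ and
\[
V_j=\max\{0,\ \E_Q(\xi_j+V_{j+1}\mid\Halg_{t_j})\},\qquad\xi_j=\int_{t_j}^{t_{j+1}}(f-y)\,\dd s .
\]
Since $V_{j+1}\ge0$, we have $\E_QV_j\le\E_Q\,\xi_jI\{V_j>0\}+\E_QV_{j+1}$. Summing over $j$ and using $V_0\ge0$ gives
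\[
yd\sum_{j<m}Q(V_j>0)\le\E_Q\int_0^\tau f\,\dd t .
\]
Now $V_j$ is the value of the stopping problem restricted to the grid. Rounding a stopping time up to the grid costs at most $yd$, so $V(t_j)\le V_j+yd$ for $t_j<\tau$. Averaging over $x$ gives $y\int_0^\tau Q\{V(t)>yd\}\,\dd t\le\E_Q\int_0^\tau f\,\dd t$. Letting $d\to0$,
\[
y\int_0^\tau Q\{f^*(t)>y\}\,\dd t\le\E_Q\int_0^\tau f\,\dd t .
\]
Apply this to $fI\{f>y/2\}$ at the level $y/2$, and use $f^*\le(fI\{f>y/2\})^*+y/2$. The result is
\[
\int_0^\tau Q\{f^*(t)>y\}\,\dd t\le\frac2y\,\E_Q\int_0^\tau fI\{f>y/2\}\,\dd t .
\]
Multiplying by $2y$ and integrating over $y>0$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:laws}}\label{app:laws}
\begin{proof}
\emph{Necessity.} Under the measure $\pr^0=D^{-1}\pr$ the record has law $Q$. Let $\pi$ be the optional projection of $D\alpha_0S$ on $\Halg_t$ under $\pr^0$, and let $q=\E^0\{DS(C)\mid\Halg_C\}$. Both are bounded above and below, and \eqref{eq:pq} holds with $p=e^{\beta X}\pi$. The optional projection of a bounded c\`adl\`ag process is c\`adl\`ag \citep[Theorem~VI.47]{dellacherie1982}.

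Under $\pr$, the process $\alpha_0S$ has drift $b=(a-\lambda\alpha_0)S$ with respect to $\Galg_t$, where $a$ is the drift of $\alpha_0$. Let $\bar b(x)$ be a progressive version of $\E^0\{Db(x)\mid\Halg_x\}$. For $s<t<\tau$ and $A\in\Halg_s\subset\Galg_s$,
\[
\E_Q\,I_A\{\pi(t)-\pi(s)\}=\E\,I_A\{(\alpha_0S)(t)-(\alpha_0S)(s)\}=\E\,I_A\int_s^tb\,\dd x=\E_Q\,I_A\int_s^t\bar b\,\dd x .
\]
So $\pi$ has drift $\bar b$.

\emph{Sufficiency.} Let $\pi$ have drift $\bar b$, with $0<c\le\pi\le c'$. Put $k=2\abs{\bar b}/c$ and $\Gamma(t)=\int_0^tk\,\dd s$, and define
\[
G(t)=e^{\Gamma(t)-\Gamma(\tau)}\pi(\tau)+\int_t^\tau e^{\Gamma(t)-\Gamma(s)}\{k(s)\pi(s)-\bar b(s)\}\,\dd s .
\]
Since $k\pi-\bar b=k\{\pi-(c/2)\,{\rm sign}\,\bar b\}$, the variable $G(t)$ is a weighted average of numbers in $[c/2,c'+c/2]$, and so lies in that interval. The paths of $G$ are absolutely continuous, with derivative $k(G-\pi)+\bar b$. This is bounded by a constant times $\abs{\bar b}$, so $G$ has integrable variation.

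The process $e^{-\Gamma(t)}\pi(t)+\int_0^te^{-\Gamma}(k\pi-\bar b)\,\dd s$ is bounded and has differential $e^{-\Gamma}(\dd\pi-\bar b\,\dd t)$. It is therefore a martingale, which is to say that $\E_Q\{G(t)\mid\Halg_t\}=\pi(t)$. In Lemma~\ref{lem:build} we thus have $\E_QR(0)=\E_Q(q+\int_0^Cp\,\dd t)=1$, and that lemma gives the required model.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Take $z_0=0$, and write $h=\ell^{1/2}$ and $m_\ell=\E_Q\int_0^\tau\psi\,\dd t$. Extend $X$ to $[0,\tau]$ by its defining rule, and by zero after $\tau$. The facts on local times and changes of measure that we use are in \citet[Chapters~V, VI and VIII]{revuz1999}.

\begin{lemma}\label{lem:design}
For all small $\ell$,
\[
\Delta(\ell)\lesssim\ell^\gamma,\qquad\abs{\ip{w}{X}}\asymp m_\ell\asymp\ell^\gamma,\qquad\norm{w}^2\le2m_\ell,\qquad\bfrak(w)\le(1+\nu)\ell m_\ell .
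\]
Moreover, $wX\le0$.
\end{lemma}
\begin{proof}
\emph{The weight.} We have $w(t)^2\le\psi(t)+\psi(t-\ell)$, so $\norm{w}^2\le2m_\ell$. For $t\le C$, $\Psi_w(t)=\int_{t-\ell}^t\psi\,\dd s$. Hence $\E_Q\int_0^C\Psi_w\,\dd t\le\ell m_\ell$, and by Assumption~\ref{ass:cens}
\[
\E_Q\Psi_w(C)=\E_Q\int_0^{\tau-\ell}\psi(t)I\{C\le t+\ell\}\,\dd t\le\nu\ell m_\ell .
\]
Since $\psi X=0$, we have $wX\le0$ and
\begin{equation}
\abs{\ip{w}{X}}=\E_Q\int_0^{\tau-\ell}\psi(t)X(t+\ell)I\{C>t+\ell\}\,\dd t\le\min\{m_\ell,\Delta(\ell)\}.
\label{eq:signal}
\end{equation}

\emph{The bound on $\Delta$.} In (A) and (B) the extended $X$ jumps at most twice, so $\Delta(\ell)\le2\ell$. In (C), let $s\le\ell$ and $t+s\le\tau$. Then $X(t+s)\neq X(t)$ forces $\abs{Z(t+s)-Z(t)}\ge\abs{Z(t)}$. By Chebyshev's inequality this has conditional probability at most $\min\{1,c\ell/Z(t)^2\}$, for a constant $c$. By Tanaka's formula, the expected local time of $Z$ at any level is at most $\E_Q\abs{Z(\tau)-Z(0)}+\kappa\tau$. The occupation formula then gives
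\[
\Delta(\ell)\lesssim\ell+\int_{-\infty}^\infty\min(1,c\ell/z^2)\,\dd z\lesssim\ell^{1/2}.
\]
In view of \eqref{eq:signal}, it remains to show that $\abs{\ip{w}{X}}\gtrsim m_\ell\gtrsim\ell^\gamma$.

\emph{Design {\rm(A)}.} Here $m_\ell\le\ell$, while $\abs{\ip{w}{X}}=\E_Q\,X^*\min\{\ell,(C-\zeta_0)^+\}\gtrsim\ell$. Together with \eqref{eq:signal}, this settles the case.

\emph{Crossing the cut-off in {\rm(B)} and {\rm(C)}.} If $\psi(t)=1$ and $Z(t+\ell)-Z(t)\ge h$, then $X(t+\ell)=1$. Let $h\le1$ and $x=\kappa(1+3\kappa)$. Change measure with the density $\exp[x\{B(t+\ell)-B(t)\}/h-x^2/2]$, whose conditional second moment given the past at $t$ is $e^{x^2}$. Under the new measure, $Z(t+\ell)-Z(t)$ is the sum of two terms. One is at least $xh/\kappa-\kappa h^2\ge h+2\kappa h$. The other is a martingale increment with conditional variance at most $\kappa^2h^2$. So the event $\{Z(t+\ell)-Z(t)\ge h\}$ has conditional probability at least $3/4$ under the new measure. By the Cauchy--Schwarz inequality, it has conditional probability at least $c_1=\frac9{16}e^{-x^2}$ under $Q$. Thus $\abs{\ip{w}{X}}\ge(c_1-\nu\ell)m_\ell$.

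\emph{Time spent near the cut-off.} Let $\zeta$ be the first time that $Z\ge0$. By Assumption~\ref{ass:ito} there are $z_1>0$ and $t_1<\tau$ such that, with $C_1=C\wedge t_1$,
\[
c_2=Q\{Z(0)<-z_1,\ \zeta<C_1\}>0 .
\]
Let $\ell$ be so small that $h<\min(1,z_1)$ and $t_1<\tau-\ell$.

In (B), apply the It\^o--Tanaka formula to $\{(Z+h)^+\}^2$ on the event $\{Z(0)<-z_1\}$, up to time $\zeta\wedge C_1$. This gives $c_2h^2\le(\kappa^2+2\kappa)m_\ell$, so $m_\ell\gtrsim\ell$.

In (C), apply it up to time $C_1$ to the function $F(z)=\int_{-\infty}^z\min\{1,(y+h)^+/h\}\,\dd y$. This gives
\[
\frac{\kappa^2m_\ell}{2h}\ge\E_Q\Big\{F(Z(C_1))-F(Z(0))-\int_0^{C_1}F'(Z)b_Z\,\dd t\Big\}.
\]
The process $Z$ spends zero time at the origin. So by dominated convergence and Tanaka's formula, the right side tends, as $h\to0$, to half the expected local time of $Z$ at zero up to $C_1$. Under an equivalent measure, $Z$ is a Brownian motion run with a strictly increasing clock, and so its local time at zero is positive immediately after it first hits zero. Since $c_2>0$, the limit is positive, and $m_\ell\gtrsim\ell^{1/2}$.
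\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Lemmas~\ref{lem:smooth} and \ref{lem:design} give $r_n\gtrsim n^{-1/(2+\gamma)}$, so the lower bound follows from Theorem~\ref{thm:minimax}. By Lemmas~\ref{lem:bias} and \ref{lem:design}, the root mean squared error of $\widehat\beta_w$ about $\beta_w$ is $\lesssim\ell+(n\ell^\gamma)^{-1/2}$, uniformly over $\Mod^+(Q)$. Now take $\ell=n^{-1/(2+\gamma)}$.

(ii) Put $\omega_i=\delta_iw_i(T_i)\exp\{-\beta_wX_i(T_i)\}$, with average $\bar\omega=\widehat N_0+e^{-\beta_w}\widehat N_1$. These variables are independent, identically distributed and bounded by $\Lambda$. By \eqref{eq:three} and Lemma~\ref{lem:design},
\[
\abs{\E\,\omega_1}\lesssim\ell m_\ell,\qquad\E\,\omega_1^2=\E\,d_2/n+e^{-2\beta_w}\abs{n_1}\asymp m_\ell,
\]
and $n_0=e^{-\beta_w}\abs{n_1}\{1+O(\ell)\}\asymp m_\ell$. Since $nm_\ell\to\infty$ and $nm_\ell\ell^2\to0$, the Lindeberg theorem gives $\bar\omega/(\E\,\omega_1^2/n)^{1/2}\to_d{\rm N}(0,1)$.

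Each of $\widehat N_0=(d_*-d_0)/n$, $\widehat N_1=-d_1/n$ and $d_2/n$ has standard deviation $O\{(m_\ell/n)^{1/2}\}=o(m_\ell)$. Hence $\widetilde\beta$ is defined with probability tending to one, and
\[
n\widehat s^{\,2}=\frac1{\abs{\widehat N_1}}+\frac{d_2/n}{\widehat N_0^2}=\{1+o_p(1)\}\frac{\E\,\omega_1^2}{n_0^2}.
\]
Finally, $\exp(\widetilde\beta-\beta_w)=1-\bar\omega/\widehat N_0$ and $\bar\omega/\widehat N_0=o_p(1)$. So $\widetilde\beta-\beta_w=-\{1+o_p(1)\}\bar\omega/n_0$, and the claim follows from Slutsky's lemma.
\end{proof}

\end{document}
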